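# Up to Small Faults, a Sparse Random Network of Weak Synapses Is a Small Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider recurrent networks of $n$ threshold neurons on a random directed graph of expected degree $d$, in which no synaptic weight exceeds $1/k$. The weights are otherwise arbitrary, and may be chosen with full knowledge of the graph. We show that if $k$ exceeds a fixed power of $\log n$, then every such network is equivalent, up to small faults, to a network of only $\tilde O(d/k)$ neurons. Every run of either network, from any state and of any length, is matched by a run of the other. The faults are worst case. They consist of a small error in the input to each neuron, and of misfiring neurons whose number is small compared with $kn/d$ plus the number firing. The size $d/k$ is optimal to within logarithmic factors.**

We deduce that weak synapse networks that tolerate such faults can hold only $\tilde O(d^2/k^2)$ composable associations. This holds for every learning algorithm, every depth of circuit, and every representation of the items that is fixed before the associations are chosen. Valiant proved a bound of this order for one mechanism, and exceeded it with another that uses some strong synapses. Our result shows that, in this fault-tolerant setting, the strong synapses are necessary. For networks whose activity is comparable to that of his two mechanisms, $k$ of order $\log n$ suffices and no misfirings need be tolerated.

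***Keywords*-neural computation; weak synapses; random graphs; capacity; dense model theorems; bisimulation**

## I. Introduction

A cortex has far more neurons than any one neuron has connections, and most of those connections have little influence individually. It is reasonable to ask what the large number of neurons contributes to the computational power of such a system.

Valiant [V17] studied this for lifelong learning of composable associations, on a random graph with $n$ neurons, degree $d$ and maximum synaptic strength $1/k$. His Basic Mechanism connects randomly chosen sets of neurons directly. Its capacity is of order $d^2/k^2$, an expression in which $n$ does not occur. His Expansive Mechanism adds relay neurons driven by strong synapses, and for $d=n^{1/2}$ reaches $nd$ to within logarithmic factors. He offered the contrast as support for the *Strong Synapse Hypothesis* [V94], that some strong synapses are an advantage for tasks of this kind.

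A comparison of two mechanisms leaves open whether a better weak synapse mechanism exists. Such a mechanism might use (1) real weights and inhibition, (2) many layers, or a long recurrent computation, (3) representations fitted to the accidents of the wiring, or (4) a learning algorithm that sees the whole graph and all the data. It is also conceivable that the disappearance of $n$ is peculiar to association.

We show that it is a property of the network and not of the task. Suppose that the wiring is random, that $k$ is at least a suitable polylogarithm of $n$, and that small worst case faults are allowed at each step. Then the network is equivalent to one of about $d/k$ neurons. One small network serves for all initial states, and the error does not accumulate with time. For computations that tolerate the faults, none of (1)–(4) can therefore raise capacity by more than logarithmic factors.

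## II. The Model

Let $V$ be a set of $n$ neurons. In the random graph $G$ each ordered pair $(u,v)$, loops included, is an edge independently with probability $p_{uv}\le p\le 1$. The expected degree is $d=\frac1n\sum p_{uv}$. The main case is $G_{n,d}$, where every $p_{uv}=p=d/n$, but layered and distance-dependent graphs are also included. We assume $1\le k\le d$, and call
$$m=k/p$$
the *scale*. In $G_{n,d}$ this is the number of neurons that must fire for a typical neuron to receive $k$ spikes.

A *network* on $G$ gives each edge an excitatory weight $w^+_{uv}\ge0$ and an inhibitory weight $w^-_{uv}\ge0$, and each neuron a real threshold $\theta_v$. A *synapse* is a nonzero weight. The network is *$k$-weak* if no weight exceeds $1/k$. The unit of input should be thought of as the size of a typical threshold.

A *state* is the set $S\subseteq V$ of neurons firing. The inputs it gives to $v$ are $w^\pm(S,v)=\sum_{u\in S}w^\pm_{uv}$. Inputs $a^+,a^-$ *force $v$ on at tolerance $\epsilon$* if
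$$a^+-a^--\theta_v\ \ge\ \epsilon(1+a^++a^-).$$
They *force $v$ off* if $a^+-a^--\theta_v<-\epsilon(1+a^++a^-)$. A neuron that is not forced may fire or not. This corresponds to the gap between $k$ and $k'$ in [V17], with the threshold placed in the middle of the gap.

**Definition 1** For states $S,S'$, a neuron *misfires at tolerance $\epsilon$* if $S$ forces it on and it is not in $S'$, or $S$ forces it off and it is in $S'$. Let $\mathrm{mis}_\epsilon(S,S')$ be the number of these. The pair $(S,S')$ is an *$\epsilon$-step* if
$$\mathrm{mis}_\epsilon(S,S')\le\epsilon\,(m+|S|+|S'|).$$
An *$\epsilon$-run* is a sequence of states in which consecutive pairs are $\epsilon$-steps. With $\epsilon=0$ we get the usual deterministic dynamics, whose runs we call *exact*.

Throughout, $n$ is large and $0<\epsilon\le 1/100$. Logarithms are natural. The letter $K$ denotes a sufficiently large absolute constant, not always the same one. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ suppress fixed powers of $\log n$ and $1/\epsilon$.

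## III. Relations to Previous Work

The closest work is [V17], which builds on the analysis of Willshaw nets in [GW97]. Apart from a counting bound of $\tilde O(nd)$, its limitations concern two specified mechanisms acting on random sets. Gardner's theory [G88] optimizes over all weights, but treats random patterns with direct connections. For fully connected layered threshold networks with unrestricted weights, memory capacity is close to the number of connections [Ve20].

Mean field theories also replace a large network by a simpler object. Jabin and Zhou [JZ23] obtain a limit for noisy integrate-and-fire neurons with arbitrary small weights, over a bounded time and with bounded total weight per neuron. Backhausz and Szegedy [BS22] compare graphs of different sizes through their action on vectors. Le and Jegelka [LJ23] use this to bound discretization errors of graph neural networks, under regularity assumptions and with bounds that grow with depth. Here the total weight into a neuron may be $d/k$, only a vanishing fraction of the neurons need be active, and time is unbounded.

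Our equivalence is an approximate bisimulation, in the spirit of [GP07]. That noise tolerance permits compression is the theme of [AGNZ18], for feedforward networks on a given data set.

Our main tool is a dense model theorem. Such theorems originate with Green and Tao [GT08], and we follow the proof by duality of [G10, RTTV08]. Versions for random sets appear in [CG16, N26], with errors measured against the size of the whole random set. We need an error relative to each individual test, however small, and we need models in both directions.

Replacing a convex combination of tests by a vote among a few samples is a device of [SFBL98, RTTV08]. Using a small sample of a state to classify all the vertices is familiar from property testing [GGR98]. The replication in Theorem 4 goes back to von Neumann [vN56].

## IV. Tasks and Capacity

Definition 1 always allows $\epsilon m$ misfirings. To require a mechanism to withstand these would exclude small representations by definition, including those of the Expansive Mechanism. For capacity we therefore ask less.

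**Definition 2** An $\epsilon$-step $(S,S')$ is *mild* if either $\mathrm{mis}_\epsilon(S,S')=0$ or $|S|+|S'|>m/\epsilon$. A run is mild if all its steps are.

Thus misfirings have to be tolerated only while activity is high.

**Definition 3** Fix input sets $X_1,\dots,X_C$, two or more distinct output sets $Y_1,Y_2,\dots$, and a time $t\ge1$. Let $\Delta$ be the least Hamming distance between two outputs. A network *computes* the function $f$ if, for every $i$, every mild $\epsilon$-run of $t$ steps from $X_i$ ends within distance $\Delta/10$ of $Y_{f(i)}$. It does so *at activity $\lambda$*, where $\lambda\ge1$, if no state in these runs has more than $\lambda m$ neurons.

**Definition 4** A class of networks on $G$ has *capacity at least $C$ for composable associations* if the following holds. There are a time $t$ and distinct sets $X_1,\dots,X_C$, called *items* and serving as both inputs and outputs, such that at least half of the permutations of $\{1,\dots,C\}$ are each computed by some network in the class.

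The items may have any sizes and may depend on $G$. Nothing is assumed about how the weights are found. Hence an upper bound on capacity applies to every learning algorithm.

## V. Summary of Our Results

We state the results here for $G_{n,d}$ and constant $\epsilon$. Each holds with high probability over the graph. The main one is Theorem 2:

(I) *If $k\ge K\epsilon^{-6}\log^4n$, then for every $k$-weak network there is a network of $\tilde O(d/k)$ neurons, and a correspondence between their states, under which every $\epsilon$-run of either is matched by a $2\epsilon$-run of the other.*

For general edge probabilities the small network has $\tilde O(pn/k)$ neurons. Theorem 3 reaches the synaptic strengths used in [V17]:

(II) *For steps from states of size $O(m)$, statement (I) holds once $k$ is a large enough multiple of $\log n$, provided $m\ge K\epsilon^{-6}\log^4 n$.*

Theorem 4 and its corollary give a converse:

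(III) *If $K\log n\le k\le d/K$, every network of at most $d/3k$ neurons with weights at most 1 can be simulated by a $k$-weak network. The size in (I) cannot be reduced below order $d/k$.*

Theorem 6 bounds the number of functions that can be computed, for any task with well separated outputs. Its first corollary is:

(IV) *If $k\ge K\epsilon^{-12}\log^4n$, the capacity of $k$-weak networks for composable associations is $\tilde O(d^2/k^2)$. At constant activity it suffices that $k$ be a large enough multiple of $\log n$ and that $m\ge K\epsilon^{-12}\log^4n$.*

Combining this with Valiant's two mechanisms gives a precise form of the Strong Synapse Hypothesis:

(V) *For $d=n^{1/2}$ and polylogarithmic $k$, under either set of conditions in (IV), the capacity of $k$-weak networks is $\tilde\Theta(n)$. Allowing fixed strong synapses raises it to $\tilde\Omega(n^{3/2})$.*

## VI. Some Combinatorial Inequalities

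Nonnegative numbers $a,b$ are *$(\eta,\zeta)$-close* if $|a-b|\le\eta\min(a,b)+\zeta$. Equivalently, each is at most $1+\eta$ times the other plus $\zeta$. We always take $0<\eta\le1$. If $a,b$ and $b,c$ are $(\eta,\zeta)$-close, then $a,c$ are $(3\eta,3\zeta)$-close. For a vector $x$ we write $x(T)=\sum_{e\in T}x_e$, and $x_+$ for its positive part.

**Proposition 1** (Chernoff bounds) *Let $Z$ be Poisson, or a sum of independent $\{0,1\}$-valued variables. Then $Z$ and its mean are $(\eta,2t/\eta)$-close, except with probability at most $2e^{-t}$.*

A *test family* on a set $\Omega$ is a finite or countable list of subsets $T$, with *lengths* $\ell(T)\ge1$ such that $\sum_Tn^{-\ell(T)}\le1$.

**Proposition 2** *Let $\Gamma$ contain each $e\in\Omega$ independently with probability $\pi_e$. Except with probability $2n^{-9}$, the numbers $|\Gamma\cap T|$ and $\pi(T)$ are $(\eta,20\,\ell(T)\eta^{-1}\log n)$-close for all $T$ in a given test family.*

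**Proof** Take $t=10\,\ell(T)\log n$ in Proposition 1 and sum over $T$. ∎

**Proposition 3** *Let $\epsilon k\ge K\log n$. Except with probability $n^{-7}$, for every $Z\subseteq V$ with $|Z|\le\epsilon m/100$, at most $|Z|/2$ neurons have $\epsilon k/8$ or more in-neighbors in $Z$.*

**Proof** Fix $Z$ of size $z\ge1$. A neuron has on average at most $\epsilon k/100$ in-neighbors in $Z$. It has $\epsilon k/8$ or more with probability at most $(8e/100)^{\epsilon k/8}\le n^{-20}$, independently of the other neurons. The probability that some set of size $z$ has $\lceil z/2\rceil$ such neurons is at most $n^zn^{-19\lceil z/2\rceil}\le n^{-8z}$. Now sum over $z$. ∎

**Proposition 4** *Let $a^+,b^+$ be $(\delta,\delta)$-close, and likewise $a^-,b^-$. Let $0\le\beta\le1$ and $\alpha\ge\beta+4\delta$. A neuron forced by $a^\pm$ at tolerance $\alpha$ is forced the same way by $b^\pm$ at tolerance $\beta$.*

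**Proof** Put $J=1+a^++a^-$. Then $|a^+-b^+|+|a^--b^-|\le2\delta J$. Under $b^\pm$ the net input therefore still clears the threshold by $(\alpha-2\delta)J$, strictly so in the off case. Finally, $(\alpha-2\delta)J\ge\beta(1+2\delta)J\ge\beta(1+b^++b^-)$. ∎

The last inequality is needed only for Theorem 3. It is symmetrization followed by the contraction principle [LT91, Section 6.1 and Theorem 4.12].

**Proposition 5** *Let $\Gamma,\pi$ be as in Proposition 2, let $\xi_e$ be independent uniform signs, and let $\Phi$ be a bounded set of vectors. For every convex nondecreasing $F\ge0$ on $[0,\infty)$,*
$$\mathbb E\,F\Big(\sup_{\phi\in\Phi}|\langle 1_\Gamma-\pi,\phi_+\rangle|\Big)\le\mathbb E\,F\Big(4\sup_{\phi\in\Phi}\Big|\sum_{e\in\Gamma}\xi_e\phi_e\Big|\Big).$$

## VII. Modeling the Subsets of a Random Set

Proposition 2 says that tests cannot tell a random set from its expectation. We need the stronger fact that every *part* of either one, however chosen, resembles some part of the other. We shall use this twice, once for edges and once for neurons.

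**Theorem 1** *Fix a finite test family on $\Omega$, where $|\Omega|\le n^2$. Let $\Gamma,\pi$ be as in Proposition 2, and let $\Lambda=K\eta^{-3}\log^3n$. Except with probability $2n^{-9}$, the following holds both for $(\alpha,\beta)=(1_\Gamma,\pi)$ and for $(\alpha,\beta)=(\pi,1_\Gamma)$. For every vector $x$ with $0\le x\le\alpha$ there is a vector $y$ with $0\le y\le\beta$ such that $x(T)$ and $y(T)$ are $(\eta,\Lambda\ell(T))$-close for every test $T$.*

**Proof** (A) We first specify the good event. Put $\gamma=\eta/24$ and $s=8\gamma^{-2}\log n$. A *ballot* is a finite sequence of tests, each marked positive or negative. Its length $L$ is the sum of their lengths. The *net vote* of an element is the number of positive tests containing it minus the number of negative ones. The *outcome* $P$ is the set of elements whose net vote exceeds $(1-3\gamma)s$.

The outcomes of nonempty ballots, given lengths $2L$, form a test family, since
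$$\sum_{j\ge1}\Big(2\sum_Tn^{-2\ell(T)}\Big)^j\le\sum_{j\ge1}(2/n)^j\le1.$$
Apply Proposition 2 to it with $\eta/2$. Except with probability $2n^{-9}$, every ballot satisfies
$$\alpha(P)\le(1+\eta/2)\,\beta(P)+80L\eta^{-1}\log n \tag{1}$$
for both choices of $(\alpha,\beta)$. The empty ballot satisfies (1) trivially. We assume (1) from now on.

(B) Suppose that for some $x$ no suitable $y$ exists. By the minimax theorem there are $c_T,c'_T\ge0$ with $\sum_T(c_T+c'_T)\ell(T)=1$ such that, for all $y$ with $0\le y\le\beta$,
$$\sum_Tc_T\big(x(T)-(1+\eta)y(T)\big)+\sum_Tc'_T\big(y(T)-(1+\eta)x(T)\big)>\Lambda .$$
Define
$$\phi=\sum_Tc_T1_T,\quad\psi=\sum_Tc'_T1_T,\quad g_1=(\phi-(1+\eta)\psi)_+,\quad g_2=((1+\eta)\phi-\psi)_+ .$$
Take $y$ equal to $\beta$ where $g_2>0$, and zero elsewhere. Since $0\le x\le\alpha$, we obtain
$$\langle\alpha,g_1\rangle-\langle\beta,g_2\rangle>\Lambda. \tag{2}$$

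(C) We contradict (2) by placing an outcome between each level set of $g_1$ and a level set of $g_2$. Fix $\tau>0$. Form a random ballot in which each $T$ occurs positively a Poisson number of times with mean $sc_T/\tau$, and negatively a Poisson number of times with mean $sc'_T/\tau$, all independently. Its expected length is $s/\tau$.

The positive and negative votes for an element $e$ are Poisson, with means $a=s\phi_e/\tau$ and $b=s\psi_e/\tau$. Apply Proposition 1 with $t=4\log n$, and Markov's inequality. They show that there is a ballot of length at most $2s/\tau$ in which, for every $e$, these votes are within $\gamma(a+s)$ and $\gamma(b+s)$ of their means. Let $P$ be its outcome. We use twice that $(1-\gamma)(1+\eta)\ge1+\gamma$.

If $g_1(e)>\tau$ then $a>(1+\eta)b+s$. The net vote of $e$ is then at least
$$(1-\gamma)a-(1+\gamma)b-2\gamma s>(1-3\gamma)s,$$
so $e\in P$.

If $e\in P$ then $(1+\gamma)a-(1-\gamma)b>(1-5\gamma)s$. Multiplying by $(1+\eta)/(1+\gamma)$ gives
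$$(1+\eta)a-b>(1+\eta)(1-6\gamma)s\ge(1+\eta/2)s,$$
so $g_2(e)>(1+\eta/2)\tau$.

It now follows from (1) that
$$\alpha(\{g_1>\tau\})\le(1+\eta/2)\,\beta(\{g_2>(1+\eta/2)\tau\})+\frac{160\,s\log n}{\eta\,\tau}.$$
Integrate over $n^{-2}\le\tau\le1$. We have $g_1\le1$, and the levels below $n^{-2}$ contribute at most 1 to $\langle\alpha,g_1\rangle$. Hence
$$\langle\alpha,g_1\rangle\le\langle\beta,g_2\rangle+1+320\,s\,\eta^{-1}\log^2n.$$
For large $K$ this contradicts (2). ∎

## VIII. The Equivalent Small Network

The small network will be a $\kappa$-weak network on a complete graph. Accordingly, its steps are defined with scale $\kappa$.

**Theorem 2** *Let $\kappa=K\epsilon^{-6}\log^4n$ and $k\ge\kappa$. With probability at least $1-1/n$ the graph $G$ has the following property. For every $k$-weak network $\mathcal N$ on $G$ there are a set $R\subseteq V$, a network $\mathcal N^*$ on $R$ with weights in $\{0,1/\kappa\}$, and a relation $S\sim A$ between states $S\subseteq V$ and $A\subseteq R$, such that:*

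*(a) $\mathcal N^*$ has $O(\kappa pn/k)$ neurons and $O(\kappa^2pnd/k^2)$ synapses.*

*(b) Every state of either network is related to some state of the other.*

*(c) If $S\sim A$ and $S'\sim A'$, and one of $(S,S')$ and $(A,A')$ is an $\epsilon$-step, then the other is a $2\epsilon$-step.*

*Given also a family $\mathcal X$ of at most $n^7$ subsets of $V$, it can further be arranged that:*

*(d) Every $X\in\mathcal X\cup\{V\}$ has $X\sim X\cap R$, and $|S\cap X|/m$ and $|A\cap X|/\kappa$ are $(\epsilon,\epsilon)$-close whenever $S\sim A$.*

By (b) and (c), replacing each state of an $\epsilon$-run by any related state yields a $2\epsilon$-run of the other network.

**Proof** Put $\eta=\epsilon/100$ and $\sigma=20\eta^{-2}\log n$, and let $\Lambda$ be as in Theorem 1. Choose the constant in $\kappa$ so that $\kappa\ge24\Lambda\sigma/\eta$. Then $k\ge12\Lambda/\eta^2$ and $m\ge\kappa\ge\sigma$.

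(A) We first replace the sparse network by a dense one with much smaller weights. Apply Theorem 1 with $\Omega=V\times V$ and $\Gamma$ the edge set of $G$. The tests are the nonempty rectangles $S\times B$, with lengths $2(|S|+|B|)$. They form a test family because $\sum_{j\ge1}\binom njn^{-2j}\le1$. The conclusion of Theorem 1 is the only property of $G$ that we use.

Given $\mathcal N$, treat each sign separately. For $x=kw^\pm$ we obtain a model $y$ with $y_{uv}\le p_{uv}$. Let $H^\pm$ contain each pair $(u,v)$ independently with probability $y_{uv}/p$. Write
$$T^\pm_v=\{u:(u,v)\in H^\pm\},\qquad h^\pm(S,v)=|S\cap T^\pm_v|/m .$$
By Proposition 2 and Markov's inequality we can fix $H^\pm$ so that $|H^\pm|\le10nd/p$, and so that $p|H^\pm\cap T|$ and $y(T)$ are $(\eta,\Lambda\ell(T))$-close for every rectangle $T$. Combine the two approximations and divide by $k$. This shows that, for all $S$ and $B$,
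$$\sum_{v\in B}w^\pm(S,v)\ \text{ and }\ \sum_{v\in B}h^\pm(S,v)\ \text{ are }\ \big(3\eta,\ \tfrac12\eta^2(|S|+|B|)\big)\text{-close}.$$

Let $B$ be the set of $v$ with $w^+(S,v)>(1+3\eta)h^+(S,v)+\eta$. Then $\eta|B|\le\frac12\eta^2(|S|+|B|)$, so $|B|\le\eta|S|$. The same holds with $w$ and $h$ exchanged, and for the other sign. Hence, for every state $S$,
$$w^\pm(S,v),\ h^\pm(S,v)\ \text{ are }(3\eta,\eta)\text{-close for all but at most }4\eta|S|\text{ neurons }v. \tag{3}$$

(B) Next we show that the effect of a state is captured by a few of its members. For $D\subseteq V$ put $h^\pm_D(v)=|D\cap T_v^\pm|/\sigma$. Let $P_D$ and $Q_D$ be the sets of neurons that these inputs force on and off, respectively, at tolerance $3\epsilon/2$.

Call $D$ a *fingerprint* of $S$ if $|D|\le2\sigma|S|/m$, and $h^\pm_D(v)$ and $h^\pm(S,v)$ are $(\eta,\eta)$-close for all $v$. Every state has one. To find it, keep each member of $S$ with probability $\sigma/m$, and apply Markov's inequality and Proposition 1 with $t=10\log n$.

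(C) We now sample the neurons. Take as tests on $V$:

- the sets $V$ and $T_v^\pm$, and the members of $\mathcal X$, each with length 8;
- the sets $P_D$ and $Q_D$ for all $D\subseteq V$, each with length $2|D|+1$.

For these $\sum n^{-\ell(T)}=O(1/n)$, so they form a test family. Let $R$ contain each neuron independently with probability $q=\kappa/m$. The tests do not depend on $R$. Define $S\sim A$ to mean that $q|S\cap T|$ and $|A\cap T|$ are $(3\eta,3\Lambda\ell(T))$-close for every test $T$.

Fix an $R$ for which the following all hold, as they do with positive probability:

- The conclusion of Theorem 1 holds for these tests.
- $X\sim X\cap R$ for all $X\in\mathcal X\cup\{V\}$. This follows from Proposition 2 with $\pi=q1_X$ and a union bound.
- $|R|\le10qn$, and $H^+$ and $H^-$ have $O(q^2nd/p+qn)$ pairs within $R$. This follows from Markov's inequality.

Let $\mathcal N^*$ keep the thresholds of $\mathcal N$. Give it an excitatory or inhibitory weight $1/\kappa$ on each pair of $H^+$ or $H^-$, respectively, that lies within $R$. Its inputs from a state $A$ are $|A\cap T_v^\pm|/\kappa$. Since $q=\kappa p/k$ and $d\ge k$, part (a) holds.

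For (b), suppose $S$ is given. Theorem 1 applied to $x=q1_S$ gives a model $y\le1_R$. Let $A$ contain each $v$ with probability $y_v$. By Proposition 2, $S\sim A$ with positive probability. If instead $A$ is given, apply Theorem 1 to $x=1_A$ to get $y\le q$, and let $S$ contain each $v$ with probability $y_v/q$.

Dividing the definition of $\sim$ by $\kappa$ shows that, whenever $S\sim A$,
$$|S\cap T|/m\ \text{ and }\ |A\cap T|/\kappa\ \text{ are }\ \big(3\eta,\ \eta\,\ell(T)/(8\sigma)\big)\text{-close}. \tag{4}$$
For tests of length 8 the additive term is at most $\eta$. This completes (d).

(D) It remains to prove (c). Let $S\sim A$ and $S'\sim A'$. Let $D$ be a fingerprint of $S$, and write $P=P_D$ and $Q=Q_D$. Put
$$M=1+\frac{|S|+|S'|}{m},\qquad M^*=1+\frac{|A|+|A'|}{\kappa},$$
$$z=\frac{|P\setminus S'|+|Q\cap S'|}{m},\qquad z^*=\frac{|(P\cap R)\setminus A'|+|Q\cap A'|}{\kappa}.$$
By (4) with $T=V$, we have $|M-M^*|\le3\eta M$.

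For the tests $P$ and $Q$ the additive term in (4) is at most $\eta M$, because $|D|\le2\sigma|S|/m$. Write $mz=|P|-|P\cap S'|+|Q\cap S'|$, and expand $\kappa z^*$ in the same way. Compare the terms using $V\sim R$ and $S'\sim A'$. Since $|P|/m\le z+M$, this gives
$$|z-z^*|\le3\eta z+12\eta M. \tag{5}$$

By (4), the inputs from $A$ in $\mathcal N^*$ are $(9\eta,9\eta)$-close to $h_D^\pm(v)$ at every $v\in R$. By (3), the same is true of the inputs from $S$ in $\mathcal N$, except at $4\eta|S|$ neurons at most. As $36\eta\le\epsilon/2$, Proposition 4 applies between the tolerances $2\epsilon$ and $3\epsilon/2$, and between $3\epsilon/2$ and $\epsilon$. It yields
$$\frac{\mathrm{mis}_{2\epsilon}(A,A')}{\kappa}\le z^*\le\frac{\mathrm{mis}_{\epsilon}(A,A')}{\kappa},$$
$$\frac{\mathrm{mis}_{2\epsilon}(S,S')}{m}-4\eta M\le z\le\frac{\mathrm{mis}_{\epsilon}(S,S')}{m}+4\eta M .$$

If $(S,S')$ is an $\epsilon$-step then $z\le(\epsilon+4\eta)M$. By (5), $z^*\le(\epsilon+17\eta)M\le2\epsilon M^*$, so $(A,A')$ is a $2\epsilon$-step.

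If $(A,A')$ is an $\epsilon$-step then $z^*\le\epsilon M^*$. By (5), $z\le(\epsilon+13\eta)M$. Hence $\mathrm{mis}_{2\epsilon}(S,S')\le(\epsilon+17\eta)Mm\le2\epsilon Mm$, so $(S,S')$ is a $2\epsilon$-step. ∎

A first consequence limits the information that can be carried from one instant to the next. Call a collection of states *distinguishable* if no state can be reached from two of them by a $2\epsilon$-step.

**Corollary 2.1** *Under the conditions of Theorem 2, a distinguishable collection has at most $2^{O(\kappa pn/k)}$ members. For $G_{n,d}$ this is $2^{\tilde O(d/k)}$.*

**Proof** Suppose two members are related to the same $A$. Let $A'$ be the exact successor of $A$, and take $S'\sim A'$. By (c), both members reach $S'$ by a $2\epsilon$-step. So there are at most $2^{|R|}$ members. ∎

When activity is moderate the condition on $k$ can be relaxed.

**Theorem 3** *Let $\lambda\ge1$. In Theorem 2, the condition $k\ge\kappa$ may be replaced by the conditions $k\ge K\lambda\epsilon^{-3}\log n$ and $m\ge\kappa$, provided (c) is restricted to $|S|\le\lambda m$.*

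**Proof** Parts (B)–(D) above need only $m\ge\kappa$, the bound on $|H^\pm|$, and (3) for the state $S$ in question. We reprove (3) for $|S|\le\lambda m$.

Put $\delta=\eta/(4\lambda)$. For each rectangle $T$ put
$$b_T=\delta p|T|+2560\,\ell(T)\,\delta^{-1}\log n .$$
Let $\Phi$ be the convex hull of the vectors $\pm1_T/b_T$. Let $\Gamma$ be the edge set of $G$, and let $\pi=(p_{uv})$. With independent uniform signs $\xi_e$, define
$$Z=\sup_{\phi\in\Phi}|\langle1_\Gamma-\pi,\phi_+\rangle|,\qquad Z'=\max_T\frac1{b_T}\Big|\sum_{e\in\Gamma\cap T}\xi_e\Big|.$$

The edges of either one sign form a random set with probabilities $\pi/2$. Apply Proposition 2 with $\delta/8$ to both of these sets. This shows that $Z'\le1/8$ except with probability $4n^{-9}$. Also $Z'\le n^2$ always. Proposition 5 with $F(z)=(z-\frac12)_+$ gives
$$\Pr[Z>1]\le2\,\mathbb E F(Z)\le2\,\mathbb E F(4Z')\le32n^{-7}.$$

Suppose that $Z\le1$ and $0\le x\le1_\Gamma$. By the minimax theorem,
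$$\min_{0\le y\le\pi}\ \max_{\phi\in\Phi}\ \langle x-y,\phi\rangle=\max_{\phi\in\Phi}\big(\langle x,\phi\rangle-\langle\pi,\phi_+\rangle\big)\le Z\le1.$$
So some $y$ has $|x(T)-y(T)|\le b_T$ for all $T$.

Take $x=kw^\pm$ and round $y$ to $H^\pm$ as before, now using Proposition 2 with $\delta$. This adds an error of at most $b_T$. For $|S|\le\lambda m$ the condition on $k$ then gives
$$\Big|\sum_{v\in B}\big(w^\pm(S,v)-h^\pm(S,v)\big)\Big|\le\frac{2b_{S\times B}}{k}\le\frac\eta2|B|+\frac{\eta^2}4(|S|+|B|).$$
Let $B$ be the set of neurons at which the difference exceeds $\eta$, or the set at which it is below $-\eta$. In either case $|B|\le\eta|S|$, and (3) follows. ∎

## IX. Realizing Tasks with Weak Synapses: Possibilities

**Theorem 4** *Let $K\log n\le k\le d/K$ and $N=\lfloor d/3k\rfloor$. Fix $N$ disjoint sets, called modules, of $\lceil2m\rceil$ neurons each. With probability at least $1-1/n$, the graph $G_{n,d}$ has the following property. For every network on $N$ neurons with weights at most 1 there is a $k$-weak network on $G_{n,d}$ that simulates it: when the modules indexed by a set $A$ fire, each neuron of module $j$ has exactly the threshold and inputs that neuron $j$ has in state $A$.*

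**Proof** The expected number of in-neighbors of a neuron in a module is at least $2k$. By Proposition 1, with the stated probability all these numbers are at least $k$. For each neuron of module $j$, divide each weight from $i$ to $j$ equally among its edges from module $i$. Give neurons outside the modules no input and threshold 1. ∎

**Corollary 4.1** *Under the same conditions there is a $k$-weak network for which any network satisfying (b) and (c) of Theorem 2 has $\Omega(d/k)$ neurons.*

**Proof** Let each module excite itself with weight 1 and threshold $1/2$. A $2\epsilon$-step from a union of modules then changes at most $6\epsilon n\le0.06n$ neurons. By the Gilbert–Varshamov bound there are $2^{\Omega(N)}$ such unions, any two differing in a third of the modules, and so in at least $n/6$ neurons. They are distinguishable, and the proof of Corollary 2.1 applies. ∎

The same argument shows why Theorem 2 needs each of its hypotheses.

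- *Random wiring.* Disjoint complete graphs of size $d$ contain $\Omega(n/k)$ self-exciting modules, so $\Omega(n/k)$ neurons are needed for them.
- *Weak synapses.* A nearly perfect matching in $G_{n,d}$, with weights 1 and thresholds $1/2$, transmits $\Omega(n)$ bits in one step.
- *Faults.* Scaling those weights and thresholds by $1/k$ gives a $k$-weak network that does the same whenever $\epsilon\le1/(10k)$.

The next theorem concerns the two mechanisms of [V17], and its bounds are Valiant's. We verify only that the mechanisms meet Definition 4.

**Theorem 5** *Let $K\log n\le k\le d/(K\log n)$. With probability at least $1-1/n$ the following hold on $G_{n,d}$, at activity 7.*

*(a) The $k$-weak networks have capacity $\Omega(d^2/k^2)$.*

*(b) If $d=n^{1/2}$, and a fixed set of synapses of weight 2 is also allowed, then the capacity is $\Omega(nd/k^2)$.*

**Proof** All thresholds are 1, there is no inhibition, and $c>0$ is a small constant. Fix a permutation $f$ and choose the items at random. We show that, except with probability $n^{-2}$, the exact runs compute $f$, every state in them has at most $7m$ neurons, and every input is at most $1/2$ or at least $3/2$.

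This suffices. Every neuron is then forced, and any $\epsilon$-step from one of these states has $|S|+|S'|\le m/\epsilon$, so all mild runs are exact. Markov's inequality then gives success for half of the permutations. The estimates below hold simultaneously for all items and neurons, by Proposition 1 and a union bound, and the items are likewise distinct.

(A) Let each of $C=\lfloor c/\nu^2\rfloor$ items contain each neuron independently with probability $\nu=4k/d$. Each has at most $5m$ members. Give weight $1/k$ to the edges from $X_i$ to $X_{f(i)}$, for every $i$, and take $t=1$.

Fix a neuron $y$ and condition on which items contain it. Their number $Q$ is at most $2C\nu+O(\log n)$, so $\nu Q\le1/100$. The neurons $u\ne y$ contribute independently to the input from $X_i$ to $y$. If $y\in X_{f(i)}$, the expected number that contribute is at least $3k$. Otherwise a contributing $u$ must also lie in one of $Q$ items other than $X_i$, and the expected number is at most $4k\nu Q\le k/25$. The bounds on the inputs follow.

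(B) Split $V$ into halves. Let each of $C=\lfloor cnd/k^2\rfloor$ items contain each neuron of the first half with probability $\nu=20k/n$, so that $8k\le|X_i|\le12k$. Give weight 2 to all edges from the first half to the second. Let $A_i$ be the set of out-neighbors of $X_i$ in the second half. Then $|A_i|\le7kd=7m$. Give weight $1/k$ to the edges from $A_i$ to $X_{f(i)}$, and take $t=2$.

Given the items, the neurons of the second half contribute independently to the input from $A_i$ to $y$. If $y\in X_{f(i)}$, the expected number that contribute is at least $\frac n2\cdot p\cdot\frac12p|X_i|\ge2k$.

Otherwise let $Z$ be the union of the $X_s$ with $y\in X_{f(s)}$. There are at most $2C\nu$ of these, and $X_i$ is not one of them. Hence $p|Z|\le480c$. Conditioning as in (A) also gives $|Z\cap X_i|\le k/10$. A contributing neuron has an in-neighbor in $Z\cap X_i$, or one in each of $X_i\setminus Z$ and $Z\setminus X_i$. The expected number that contribute is therefore at most
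$$\tfrac n2\,p\,\big(p|Z\cap X_i|+p^2|X_i||Z|\big)\le k/10 .$$
The bounds on the inputs again follow. ∎

## X. Realizing Tasks with Weak Synapses: Limitations

**Theorem 6** *Suppose that either*

*(i) $k\ge K\epsilon^{-12}\log^4n$; or*

*(ii) $k\ge K\lambda\epsilon^{-6}\log n$, $m\ge K\epsilon^{-12}\log^4n$, and only computations at activity $\lambda$ are counted.*

*Then with probability at least $1-2/n$ the graph $G$ has the following property. For every time $t$, and every choice of at most $n^3$ inputs and at most $n^3$ outputs with $\Delta\ge\epsilon m/100$, the $k$-weak networks on $G$ compute at most $2^I$ functions, where*
$$I=O\Big(\epsilon^{-24}\log^9n\cdot\frac{pnd}{k^2}\Big).$$
*For $G_{n,d}$ this is $I=\tilde O(d^2/k^2)$.*

**Proof** Put $\rho=\epsilon m/1000$ and $\epsilon_1=\epsilon^2/10^4$. Assume the conclusion of Proposition 3. In case (i) assume also that of Theorem 2 for tolerance $\epsilon_1$. In case (ii) assume that of Theorem 3 for $\epsilon_1$ and $2\lambda$.

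(A) We first show that for every $2\epsilon_1$-run $S_0,S_1,\dots$ there is a mild $\epsilon$-run $Z_0=S_0,Z_1,\dots$ with $|Z_j\triangle S_j|\le\rho$ for all $j$.

Suppose $Z_j$ has been found. By Proposition 3, at all but $|Z_j\triangle S_j|/2$ neurons at most, the inputs of each sign from $Z_j$ and from $S_j$ differ by at most $\epsilon/8$. Proposition 4 then gives
$$\mathrm{mis}_\epsilon(Z_j,S_{j+1})\le\tfrac12|Z_j\triangle S_j|+\mathrm{mis}_{2\epsilon_1}(S_j,S_{j+1}). \tag{6}$$
With $W=m+|S_j|+|S_{j+1}|$, the right side is at most $\rho/2+2\epsilon_1W$.

If $2\epsilon_1W\le\rho/2$, obtain $Z_{j+1}$ from $S_{j+1}$ by correcting all these misfirings. There are at most $\rho$ of them.

Otherwise $W>2.5m/\epsilon$, and we take $Z_{j+1}=S_{j+1}$. Then $|Z_j|+|Z_{j+1}|\ge W-m-\rho>m/\epsilon$. The number of misfirings is at most $4\epsilon_1W\le\epsilon(W-\rho)$. So in both cases $(Z_j,Z_{j+1})$ is a mild $\epsilon$-step.

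(B) Let $\mathcal N$ compute $f$. Form $\mathcal N^*$ with $\mathcal X$ consisting of the inputs and all differences $Y_a\setminus Y_b$. Let $A_0=X_i\cap R,A_1,\dots,A_t$ be the exact run of $\mathcal N^*$. Take $S_0=X_i$, and choose any $S_j\sim A_j$ for $j\ge1$.

By Theorem 2(c) this is a $2\epsilon_1$-run. In case (ii) we establish this one step at a time, along with (A). The restriction in Theorem 3 is met because $|S_j|\le|Z_j|+\rho\le2\lambda m$.

Put $a=f(i)$. By (A), $S_t$ is within $\Delta/10+\rho\le\Delta/5$ of $Y_a$. For $b\ne a$ let $U=Y_a\setminus Y_b$, $U'=Y_b\setminus Y_a$ and $L=|U|+|U'|\ge\Delta$. Then
$$|S_t\triangle Y_b|-|S_t\triangle Y_a|=2|S_t\cap U|-|U|+|U'|-2|S_t\cap U'|\ \ge\ 3L/5 .$$
Form the same expression with $A_t$ in place of $S_t$ and all sets restricted to $R$, and multiply it by $m/\kappa$. By Theorem 2(d), applied to $S_t\sim A_t$ and $V\sim R$, its value changes by at most $\epsilon_1(3L+6m)$. This is less than $L/2$, since $m\le100L/\epsilon$. Hence $A_t$ is strictly nearer to $Y_a\cap R$ than to any other $Y_b\cap R$.

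(C) It follows that $f$ is determined by $R$ and the exact dynamics of $\mathcal N^*$. All net inputs in $\mathcal N^*$ are multiples of $1/\kappa$, so each threshold has only $O(n)$ inequivalent values. The set $R$ and the dynamics can therefore be specified with $O(\log n)$ bits per neuron and per synapse. Theorem 2(a), with $\kappa=O(\epsilon^{-12}\log^4n)$, bounds the total by $I$. ∎

The theorem is not specific to association. With two outputs, for example, it bounds the number of inputs on which all labelings can be memorized. For composable associations even the hypothesis on $\Delta$ can be dropped.

**Corollary 6.1** *Under (i) or (ii), with probability at least $1-2/n$, the capacity of $k$-weak networks for composable associations is $\tilde O(pnd/k^2)$. For $G_{n,d}$ it is $\tilde O(d^2/k^2)$.*

**Proof** Let $C\ge2$ items witness the capacity. There are at most $2^{n^2}$ threshold functions of $n$ Boolean variables [M71], and so at most $2^{n^3}$ exact dynamics. Hence $C!/2\le2^{n^3}$, and $C\le n^3$.

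Suppose that $\Delta\le\epsilon m/100$, and take two items at distance $\Delta$. In a network that computes a permutation, let $S_0,S_1,\dots$ be the exact run from one of them, and let $Z_0$ be the other. Obtain $Z_{j+1}$ from $S_{j+1}$ by correcting the misfirings counted by $\mathrm{mis}_\epsilon(Z_j,S_{j+1})$. This is a mild run, and by (6) its distance from the exact run at least halves at each step.

The images of the two items are therefore within $\Delta/2+2\Delta/10<\Delta$ of each other. They are distinct items, so this is a contradiction. Hence Theorem 6 applies, and $C!/2\le2^I$. ∎

**Corollary 6.2** *Let $d=n^{1/2}$ and $\epsilon=1/100$. Let $k=K\log^4n$, or else let $k=K\log n$ and count only computations at activity 7. With high probability the $k$-weak networks on $G_{n,d}$ have capacity $\tilde\Theta(n)$ for composable associations. If fixed synapses of weight 2 are also allowed, the capacity is $\tilde\Omega(n^{3/2})$.*

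**Proof** Combine Theorem 5 and Corollary 6.1. ∎

## XI. Conclusion

For fault-tolerant computation on $G_{n,d}$ with sufficiently weak synapses, the three resources $n$, $d$ and $k$ reduce, up to logarithmic factors, to the single ratio $d/k$. Further neurons supply only redundancy. This accounts for the absence of $n$ from the capacity of the Basic Mechanism, and shows that this simple mechanism is nearly optimal in its class.

The results also indicate how a large system can make use of its size. It can have some strong synapses, as the Expansive Mechanism does. Alternatively, it can have wiring that is designed or locally dense, since our bounds weaken in proportion to the largest connection probability $p$.

Several questions remain. Our faults are worst case, and the theorems do not limit mechanisms that tolerate only independent random noise. Our neurons keep no state from one step to the next during evaluation, although the learning process is unrestricted. We do not know whether Corollary 6.1 holds at unrestricted activity if no misfirings at all have to be tolerated. Finally, the powers of $\log n$ and $1/\epsilon$ would have to be much reduced before the bounds could be applied numerically to cortex.
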